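\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}

\title{The Optimal Mean-Square Rate of Linear Randomized Iterative Methods with I.I.D. Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a consistent system $Ax=b$ of full column rank is seen through i.i.d.\ sketches $Y$ with an arbitrary given law. We consider all linear schemes whose coefficients depend on $A$, the step number and the current sketch, but not on $b$. They include oblique projections, relaxation and momentum of any order. We prove that the infimum of their mean-square rates is $1-\theta$, where $\theta$ is the least expected rank of $Y^TA$ on a subspace, per dimension of that subspace. Orthogonal projections in a fixed inner product approach this rate. Using the last $s<1/\theta$ sketches lowers the time constant $1/\theta$ by at most $s-1$. We also bound the initial transient in terms of numerical ranks. For Gaussian sketches, orthogonal projections have the best almost sure rate as well. For every other law with a smooth positive angular density in the plane, they do not.
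\end{abstract}

\section{Introduction}

Randomized projection methods are among the simplest solvers for a consistent linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n}.
\end{equation}
We assume $\rank(A)=n$, denote the solution by $x^*$, and write $e^k=x^k-x^*$ for the error of the $k$th iterate. Building on Gower and Richt\'arik \cite{GR}, Xiang and Zhang \cite{XZ} arranged sixteen such methods in the two-sided form
\begin{equation}\label{eq:XZ}
x^k=x^{k-1}+Z_k(Y_k^TAZ_k)^\dag Y_k^T(b-Ax^{k-1}),
\end{equation}
where $Y_k\in\R^{m\times l}$, $Z_k\in\R^{n\times l}$, and $\dag$ is the pseudoinverse. Each step multiplies the error by a projector, which is oblique in general.

In all sixteen methods, one of $Y_k$ and $Z_k$ is random and the other is tied to it through a symmetric positive definite (\textsc{spd}) matrix $G$. The projectors are then orthogonal in a fixed inner product. The choice of $G$ and the choice of the probability distribution are left open in \cite{XZ}. This raises three questions. Given the law of $Y_k$, how fast can \eqref{eq:XZ} converge with the best $Z_k$? Can obliqueness, relaxation or momentum beat the best $G$? Which property of the law decides the answer?

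We answer these questions in mean square when the $Y_k$ are independent copies of an arbitrary random matrix $Y$. Let $\Pi_V$ be the orthogonal projector onto a subspace $V\subseteq\R^n$, and put
\begin{equation}\label{eq:theta}
\theta=\min_{V\neq\{0\}}\frac{\E[\rank(Y^TA\Pi_V)]}{\dim V}.
\end{equation}
Consider linear schemes with any number of auxiliary variables, whose coefficients depend on $A$, $k$ and $Y_k$ but not on $b$. \emph{The infimum of their mean-square rates is exactly $1-\theta$, and the schemes \eqref{eq:XZ} with $Z_k=GA^TY_k$ already approach it} (Theorem~\ref{thm:main}). So the optimal rate involves ranks only, and no singular values. If the scheme may also use the $s-1$ previous sketches, with $s\theta<1$, then its rate is still at least $1-1/(\theta^{-1}-s+1)$. Gaussian sketches attain this bound.

Ranks are not stable under perturbation, so we also prove a finite-time estimate. If singular values up to $\delta$ are disregarded, the resulting rate is approached after a transient that grows essentially like $\log(1/\delta)$ (Theorem~\ref{thm:upper}). All our results count steps. The matrix $G$ does not depend on $b$, but it is dense in general, and computing it may cost more than solving one system.

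Section 2 defines the schemes and recalls related constructions. Section 3 proves the results above and then studies almost sure rates. Section 4 evaluates $\theta$ for standard sketches and shows that the transient is needed.

\section{Iterative schemes}

Throughout, $Y_k$ ($k\in\mathbb Z$) are independent copies of $Y$. We put $N=\Null(Y^TA)$ and $N_k=\Null(Y_k^TA)$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_B^2=v^TBv$, $\preceq$ is the semidefinite order, and $\kappa(G)$ is the spectral condition number. The \emph{mean-square rate} of a scheme is
\[
\varrho=\limsup_{k\to\infty}\Big(\sup_{\|e^0\|=1}\E\|e^k\|^2\Big)^{1/k}.
\]
It does not depend on the choice of norm.

\subsection{Row methods with memory}

Following \cite{XZ}, we say that \eqref{eq:XZ} is of \emph{type \textsc{k}} if $Z_k=GA^TY_k$ for a fixed \textsc{spd} matrix $G$. This is the sketch-and-project method of \cite{GR}. The randomized Kaczmarz method \cite{SV} is the case in which $G=I$ and $Y$ is a random coordinate vector.

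We compare these methods with a much larger class. Let $s\ge1$ and $\mathbf Y_k=[Y_{k-s+1},\dots,Y_k]$. A \emph{linear scheme with window $s$} is an iteration
\begin{equation}\label{eq:lin}
\begin{pmatrix}x^k\\ y^k\end{pmatrix}
=\begin{pmatrix}x^{k-1}\\ 0\end{pmatrix}
+C_k\mathbf Y_k^T(b-Ax^{k-1})+D_ky^{k-1},\qquad y^0=0.
\end{equation}
The auxiliary vector $y^k$ has any finite length. The matrices $C_k$ and $D_k$ are measurable functions of $\mathbf Y_k$. They may depend in any way on $k$, on $A$ and on the law of $Y$, but not on $b$ or $x^0$. Sketches with index $k\le0$ are given to the scheme for free. Table~\ref{tab:schemes} lists some members of the class.

\begin{table}[!htbp]
\centering
\caption{Some linear schemes}\label{tab:schemes}
\begin{tabular}{lll}\hline
Scheme & $y^k$ & Window\\ \hline
\eqref{eq:XZ} with any $Z_k=Z_k(Y_k)$ and any relaxation & none & 1\\
Kaczmarz with a mismatched adjoint \cite{LRS} & none & 1\\
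Heavy ball momentum \cite{LR} & $x^k-x^{k-1}$ & 1\\
Nesterov acceleration \cite{GHRS,LW} & second sequence minus $x^k$ & 1\\
Averaging of the iterates & last iterate minus average & 1\\
Projection onto the last $s$ sketched systems & none & $s$\\ \hline
\end{tabular}
\end{table}

The class excludes coefficients computed from residuals, as in conjugate gradients, and it excludes greedy or cyclic selection of sketches. Some restriction is necessary, since a method that remembers $n$ independent equations can solve \eqref{eq:sys} exactly.

We identify $v\in\R^n$ with $(v,0)$ and put $f^k=(e^k,y^k)$. By \eqref{eq:lin} there is a matrix $F_k$, which is a function of $\mathbf Y_k$, such that
\begin{equation}\label{eq:F}
f^k=F_kf^{k-1},\qquad F_kv=v\quad\text{for } v\in N_{k-s+1}\cap\dots\cap N_k.
\end{equation}
Our lower bounds use nothing else about the scheme.

\subsection{Column methods}

In a column method the matrices $Z_k$ are prescribed, as independent copies of a random matrix $Z$. We allow all iterations
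\begin{equation}\label{eq:col}
x^k=x^{k-1}+Z_kC_k(b-Ax^{k-1}),
\end{equation}
where $C_k$ may depend on $k$, $A$ and $Z_k$. The \emph{type \textsc{c}} methods of \cite{XZ} are the schemes \eqref{eq:XZ} with $Y_k=GAZ_k$. They include coordinate descent for least squares.

\subsection{Related matrices in filtering and scaling}

Let $X\succeq0$, let $M=\Null(W^T)$ for some matrix $W$, and define
\[
\Sh_M(X)=X-XW(W^TXW)^\dag W^TX,\qquad T=I-XW(W^TXW)^\dag W^T.
\]
The matrix $\Sh_M(X)$ is the shorted operator \cite{AT}. We need three standard properties.
\begin{itemize}
\item[(S1)] $\Sh_M(X)$ is the largest matrix $S$ with $0\preceq S\preceq X$ and range in $M$. It is monotone in $X$ and continuous along decreasing sequences.
\item[(S2)] If $Fv=v$ for all $v\in M$, then $FXF^T\succeq\Sh_M(X)$. Equality holds for $F=T$.
\item[(S3)] If $X$ is \textsc{spd} and the columns of $Q$ form a basis of $M$, then
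\[
\Sh_M(X)=Q(Q^TX^{-1}Q)^{-1}Q^T,\qquad
c^T\Sh_M(X)c=\max_{v\in M}\,(2c^Tv-v^TX^{-1}v).
\]
\end{itemize}
To check them, let $P$ be the orthogonal projector onto the range of $X^{1/2}W$. Then $TX^{1/2}=X^{1/2}(I-P)$, so $TXT^T=X^{1/2}(I-P)X^{1/2}=\Sh_M(X)$. This matrix lies below $X$ and has range in $M$. If $S$ is as in (S1) and $F$ is as in (S2), then $S=FSF^T\preceq FXF^T$. Taking $F=T$ gives the maximality in (S1), and taking $S=\Sh_M(X)$ gives (S2). If $X_j\downarrow X$, the limit of $\Sh_M(X_j)$ has range in $M$ and lies between $\Sh_M(X)$ and $X$, so it equals $\Sh_M(X)$. Finally, (S3) holds because $I-P$ projects onto $X^{-1/2}M$.

We write
\[
\Phi(X)=\E[\Sh_N(X)].
\]
Property (S2) is the optimality of the Kalman gain. Averaged Riccati maps like $\Phi$ are used for filtering with lost observations \cite{Sin}, also with gains that depend on a finite history \cite{SS}. Step 1 of Section 3.1 is this known argument in our setting.

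The equation $\Phi(G)=tG$ says that the sketches are in radial isotropic position after a change of variables. Its exact or approximate solvability is governed by dimension inequalities. This is known from the work of Tyler \cite{Ty}, Barthe \cite{Ba} and Forster \cite{Fo} for vectors, and from \cite{AMR,BCCT} for subspaces. In our notation, these results concern the case in which $V=\R^n$ attains the minimum in \eqref{eq:theta}. We therefore claim no novelty for the bare existence of a good $G$ in that case. Section 3.2 gives an independent proof for all laws, with a bound on $\kappa(G)$.

\section{Convergence analysis}

We first bound the rate of every linear scheme from below. We then construct type \textsc{k} methods that match the bound. Last, we turn to almost sure convergence.

\subsection{Lower bounds using rank information}

Consider a type \textsc{k} method with error propagator $T$. The matrix $G^{-1/2}TG^{1/2}$ is an orthogonal projector and equals $G^{-1/2}\Sh_N(G)G^{-1/2}$. This gives the estimate of \cite{GR}:
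\begin{equation}\label{eq:GR}
\E\|e^k\|_{G^{-1}}^2\le\rho(G)^k\|e^0\|_{G^{-1}}^2,\qquad
\rho(G)=\min\{t:\Phi(G)\preceq tG\}\le1.
\end{equation}
It is also shown in \cite{GR} that $\rho(G)\ge1-\E[\rank(Y^TA)]/n$. For a fixed $G$, sharp estimates for Gaussian and related sketches are given in \cite{DR}, and momentum can improve on \eqref{eq:GR} \cite{GD,GHRS,LW}. We know of no earlier lower bound that covers arbitrary laws together with oblique projections, momentum and windows.

Fix a nonzero subspace $V$ and a linear scheme with window $s$. Put
\[
d_j=\E[\dim(V\cap N_1\cap\dots\cap N_j)],\qquad M=V\cap N_1\cap\dots\cap N_s,
\]
so that $d_0=\dim V$. Let $w=(Y_1,\dots,Y_{s-1})$ and $w'=(Y_2,\dots,Y_s)$. Both are empty if $s=1$. Conditioning on $w'$ means integrating out $Y_1$.

\medskip\noindent\textbf{Step 1: a recursion that lies below the scheme.}
For $0\le\tau\le1$, define operators $X_j^\tau$ on $V$, which are functions of $s-1$ sketches, by
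\begin{equation}\label{eq:rec}
X_0^\tau=I,\qquad X_{j+1}^\tau(w')=\E[\Sh_M(X_j^\tau(w))\mid w']+\tau I.
\end{equation}
We extend them by zero when they act on a larger space. Let $e^0$ be independent of the sketches, with $\E[e^0(e^0)^T]=\Pi_V$. Write $w_k=(Y_{k-s+2},\dots,Y_k)$. We claim that for every vector $c$,
\begin{equation}\label{eq:dom}
\E[(c^Tf^k)^2\mid w_k]\ge c^TX_k^0(w_k)c,
\end{equation}
where the left side may be infinite.

This is clear for $k=0$. Suppose it holds for $k-1$, and condition on $\mathbf Y_k=(w_{k-1},Y_k)$. Then $F_k$ is fixed. The conditional law of $f^{k-1}$ depends only on $w_{k-1}$, because $Y_k$ is independent of $(f^{k-1},w_{k-1})$. Apply the hypothesis to the vector $F_k^Tc$, and then use \eqref{eq:F} and (S2):
\begin{align*}
\E[(c^Tf^k)^2\mid\mathbf Y_k]&\ge c^TF_kX_{k-1}^0(w_{k-1})F_k^Tc\\
&\ge c^T\Sh_{V\cap N_{k-s+1}\cap\dots\cap N_k}(X_{k-1}^0(w_{k-1}))\,c.
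\end{align*}
Integrating out $Y_{k-s+1}$ proves \eqref{eq:dom}. Summing over the coordinate vectors of $\R^n$ gives
\begin{equation}\label{eq:step1}
\E\|e^k\|^2\ge\E[\tr X_k^0]=\lim_{\tau\downarrow0}\E[\tr X_k^\tau].
\end{equation}
The equality follows from (S1) and dominated convergence.

\medskip\noindent\textbf{Step 2: a weighted sum of inverses.}
Fix $\tau>0$, $t>0$ and $k\ge1$, and drop the superscript $\tau$. Note that $\tau I\preceq X_j\preceq(j+1)I$. Define
\[
B=\sum_{j=0}^{k-1}t^jX_j^{-1},\qquad H=\sum_{j=0}^{k-1}t^jX_{j+1}^{-1},\qquad
S(w')=\E[\Sh_M(B(w)^{-1})\mid w'].
\]
Then
\begin{equation}\label{eq:three}
B\preceq I+tH,\qquad S\preceq H^{-1}\preceq t^{1-k}X_k.
\end{equation}
Only $S\preceq H^{-1}$ needs proof. Given $c\in V$, let $c_j=t^jX_{j+1}(w')^{-1}H(w')^{-1}c$, so that $\sum_jc_j=c$. By (S3),
\begin{align*}
c^T\Sh_M(B(w)^{-1})c&=\max_{v\in M}\sum_j\big(2c_j^Tv-t^jv^TX_j(w)^{-1}v\big)\\
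&\le\sum_jt^{-j}c_j^T\Sh_M(X_j(w))c_j.
\end{align*}
The vectors $c_j$ depend only on $w'$. Hence \eqref{eq:rec} gives
\[
c^TS(w')c\le\sum_jt^{-j}c_j^TX_{j+1}(w')c_j=c^TH(w')^{-1}c.
\]

\medskip\noindent\textbf{Step 3: two estimates for one trace.}
The range of $S(w')$ lies in $V\cap N_2\cap\dots\cap N_s$, so $\E[\rank S]\le d_{s-1}$. Since $S\preceq H^{-1}$, we have $\tr(HS)\le\rank S$. With \eqref{eq:three} this gives
\begin{equation}\label{eq:up}
\E[\tr(BS)]\le\E[\tr S]+t\,\E[\tr(HS)]\le t^{1-k}\E[\tr X_k]+t\,d_{s-1}.
\end{equation}

For the other direction, let the columns of $Q$ be an orthonormal basis of $M$. By (S3),
\[
\E[\tr(BS)]=\E\big[\tr\big(Q^TB(w')Q\,(Q^TB(w)Q)^{-1}\big)\big].
\]
The matrix inside the trace has $\dim M$ positive eigenvalues. Applying $\lambda\ge1+\log\lambda$ to each of them, we get
\[
\E[\tr(BS)]\ge d_s+\E[\log\det Q^TB(w')Q]-\E[\log\det Q^TB(w)Q].
\]
Both logarithms are bounded and do not depend on the choice of $Q$. Since $M$ is a symmetric function of $Y_1,\dots,Y_s$, the pairs $(w,M)$ and $(w',M)$ have the same law. The two expectations therefore cancel, and $\E[\tr(BS)]\ge d_s$.

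Combining this with \eqref{eq:up} and \eqref{eq:step1}, we obtain for every $t>0$
\begin{equation}\label{eq:allt}
\E\|e^k\|^2\ge t^{k-1}(d_s-t\,d_{s-1}).
\end{equation}

\medskip\noindent\textbf{Step 4: the choice of $V$ and $t$.}
By Fatou's lemma, the numerator in \eqref{eq:theta} is lower semicontinuous on each Grassmannian. So the minimum is attained, and we let $V$ be a minimizer. The rank of $Y_j^TA$ on a subspace of $V$ is at most its rank on $V$. Hence $d_{j-1}-d_j\le\theta d_0$ for all $j$. If $s\theta<1$, it follows that
\[
d_{s-1}\ge(1-(s-1)\theta)d_0,\qquad
r:=\frac{d_s}{d_{s-1}}\ge1-\frac{\theta}{1-(s-1)\theta}>0.
\]
Taking $t=rk/(k+1)$ in \eqref{eq:allt} gives
\[
\E\|e^k\|^2\ge\frac{d_{s-1}r^k}{k}\Big(\frac k{k+1}\Big)^k\ge\frac{d_{s-1}r^k}{3k}.
\]
Finally, let $e^0$ be $\sqrt{d_0}$ times a uniformly chosen member of an orthonormal basis of $V$. Some member does at least as badly as the average. This proves the following theorem.

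\begin{theorem}\label{thm:lower}
Let the sketches be i.i.d.\ and let $s\theta<1$. For every linear scheme with window $s$ and every $k\ge1$, there is an initial error with $\|e^0\|=1$ such that
\[
\E\|e^k\|^2\ge\frac{1-(s-1)\theta}{3k}\Big(1-\frac{\theta}{1-(s-1)\theta}\Big)^k.
\]
\end{theorem}

\noindent\textbf{Remark.} Let $s=1$ and $V=\R^n$. Step 1 then works for any initial second moment $\Sigma$, and gives $\E(c^Te^k)^2\ge c^T\Phi^k(\Sigma)c$. By (S2), equality holds for all $c$ and $k$ for the scheme \eqref{eq:XZ} with $Z_k=\Phi^{k-1}(\Sigma)A^TY_k$.

\subsection{Upper bounds using Schatten quasi-norms}

Let the columns of $U$ be an orthonormal basis of $N^\perp$. Let $\rank_\delta$ denote the number of singular values larger than $\delta$. The robust version of \eqref{eq:theta} is
\[
\theta_\delta=\min_{V\ne\{0\}}\frac{\E[\rank_\delta(U^T\Pi_V)]}{\dim V}.
\]
The numerator is again lower semicontinuous in $V$, and it increases to the numerator of \eqref{eq:theta} as $\delta\downarrow0$. For $c<\theta$, the sets on which the quotient is at most $c$ are thus compact and nested, with empty intersection. One of them must be empty. Therefore
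\begin{equation}\label{eq:dini}
\theta_\delta\uparrow\theta\qquad(\delta\downarrow0).
\end{equation}

We now show that $\Phi$ contracts $\tr X^\alpha$. Small powers make this quantity behave like a rank. Let $X$ be \textsc{spd}, $0<\alpha\le1$ and $0<\delta<1$. By the definition of $\Phi$,
\[
\tr(X^{\alpha-1}\Phi(X))=\tr X^\alpha-\E\big[\tr\big(U^TX^{1+\alpha}U(U^TXU)^{-1}\big)\big].
\]
Choose the columns $u_i$ of $U$ so that $U^TXU$ is diagonal. Jensen's inequality gives
\[
\tr\big(U^TX^{1+\alpha}U(U^TXU)^{-1}\big)=\sum_i\frac{u_i^TX^{1+\alpha}u_i}{u_i^TXu_i}
\ge\sum_i(u_i^TXu_i)^\alpha=\tr(U^TXU)^\alpha.
\]

Let $V_\lambda$ be the span of the eigenvectors of $X$ with eigenvalues above $\lambda$. Since $X\succeq\lambda\Pi_{V_\lambda}$, the matrix $U^TXU$ has at least $\rank_\delta(U^T\Pi_{V_\lambda})$ eigenvalues above $\delta^2\lambda$. Integrating over $\lambda$, we find
\begin{align*}
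\E[\tr(U^TXU)^\alpha]
&\ge\delta^{2\alpha}\int_0^\infty\E[\rank_\delta(U^T\Pi_{V_\lambda})]\,\alpha\lambda^{\alpha-1}d\lambda\\
&\ge\delta^{2\alpha}\theta_\delta\int_0^\infty\dim V_\lambda\;\alpha\lambda^{\alpha-1}d\lambda
=\delta^{2\alpha}\theta_\delta\tr X^\alpha.
\end{align*}
Thus $\tr(X^{\alpha-1}\Phi(X))\le\beta\tr X^\alpha$, where $\beta=1-\delta^{2\alpha}\theta_\delta$.

In a basis in which $X=\mathrm{diag}(\lambda_i)$, let $\varphi_i$ be the diagonal entries of $\Phi(X)$. Concavity of the $\alpha$th power and H\"older's inequality give
\begin{equation}\label{eq:contract}
\tr\Phi(X)^\alpha\le\sum_i\varphi_i^\alpha
\le\Big(\sum_i\lambda_i^{\alpha-1}\varphi_i\Big)^\alpha\Big(\sum_i\lambda_i^\alpha\Big)^{1-\alpha}
\le\beta^\alpha\tr X^\alpha.
\end{equation}

To obtain a single matrix $G$, take $t>\beta$ and run the iteration
\begin{equation}\label{eq:ric}
G_0=I,\qquad G_{j+1}=I+t^{-1}\Phi(G_j).
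\end{equation}
The sequence increases, because $\Phi$ is monotone. By \eqref{eq:contract} and $(1+\lambda)^\alpha\le1+\lambda^\alpha$, we have $\tr G_{j+1}^\alpha\le n+(\beta/t)^\alpha\tr G_j^\alpha$. Since also $G_j\succeq I$,
\[
\kappa(G_j)^\alpha\le\tr G_j^\alpha\le\frac{n}{1-(\beta/t)^\alpha}\qquad\text{for all }j.
\]
So the sequence converges, and $G_{j+1}-G_j\preceq I$ for some $j$. This inequality says exactly that $\Phi(G_j)\preceq tG_j$. Hence $G=G_j$ satisfies $\rho(G)\le t$.

It remains to choose the parameters. Let $\delta\le1/2$, $\theta_\delta>0$ and $0<\eta<1$, and put
\[
L=\log(1/\delta),\qquad\alpha=\frac{\eta}{4L},\qquad t=1-(1-\eta)\theta_\delta.
\]
Then $\alpha\le1$ and $\delta^{2\alpha}\ge1-\eta/2$. It follows that $\beta/t\le1-\eta\theta_\delta/2$, and so $1-(\beta/t)^\alpha\ge\alpha\eta\theta_\delta/2$. Together with \eqref{eq:GR}, this proves the finite-time estimate.

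\begin{theorem}\label{thm:upper}
Let $0<\delta\le1/2$, $\theta_\delta>0$, $0<\eta<1$ and $L=\log(1/\delta)$. Finitely many steps of \eqref{eq:ric} produce an \textsc{spd} matrix $G$ with
\[
\rho(G)\le1-(1-\eta)\theta_\delta,\qquad
\log\kappa(G)\le\frac{4L}{\eta}\log\frac{8nL}{\eta^2\theta_\delta}.
\]
The type \textsc{k} method with this $G$ satisfies
\[
\E\|e^k\|^2\le\kappa(G)\big(1-(1-\eta)\theta_\delta\big)^k\|e^0\|^2.
\]
\end{theorem}

Letting $\delta,\eta\downarrow0$ and using \eqref{eq:dini}, we get $\inf_G\rho(G)\le1-\theta$. If $\theta=0$, this holds trivially. A type \textsc{k} method is a linear scheme for every window, and its rate is at most $\rho(G)$. With Theorem~\ref{thm:lower} we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $A$ have full column rank, and let the sketches be i.i.d.\ with any law. Let $\varrho_s$ be the infimum of the mean-square rates of all linear schemes with window $s$. Then
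\[
\varrho_1=\inf_{G\ \mathrm{spd}}\rho(G)=1-\theta.
\]
For $s\theta<1$,
\[
1-\frac{\theta}{1-(s-1)\theta}\le\varrho_s\le1-\theta.
\]
\end{theorem}

Theorem~\ref{thm:upper} also allows a comparison with a direct solver that stores $q$ sketches. Let $U_i$ be the matrix $U$ belonging to $Y_i$. Suppose that $\sum_{i=1}^qU_iU_i^T\succeq\sigma^2I$, and put $\delta=\sigma/(2\sqrt q)\le1/2$. Then $\sum_i\rank_\delta(U_i^T\Pi_V)\ge\dim V$ for every $V$. Otherwise some unit vector $v\in V$ would satisfy $\|U_i^Tv\|\le\delta$ for all $i$, which would give $\sigma^2\le q\delta^2$. So if the event has probability at least $1/2$, then $\theta_\delta\ge1/(2q)$. We apply Theorem~\ref{thm:upper} with $\eta=1/2$.

\begin{corollary}
Suppose that $\sum_{i=1}^qU_iU_i^T\succeq\sigma^2I$ with probability at least $1/2$, where $\sigma>0$. Let $L=\log(2\sqrt q/\sigma)$. Then some type \textsc{k} method satisfies $\E\|e^k\|^2\le\varepsilon\|e^0\|^2$ whenever
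\[
k\ge4q\big(\log(1/\varepsilon)+8L\log(64nqL)\big).
\]
\end{corollary}

Column methods follow by transposition. For \eqref{eq:col}, the transposed propagator $T_k^T=I-A^TC_k^TZ_k^T$ belongs to a linear scheme with window 1, system matrix $I$ and sketches $Z_k$. The products $T_k\cdots T_1$ and $T_1^T\cdots T_k^T$ have the same Frobenius norm, and for each fixed $k$ Theorem~\ref{thm:lower} applies to the second one.

For a type \textsc{c} method, $T_k^T$ is the type \textsc{k} propagator with the matrix $\widehat G=A^TGA$. Every \textsc{spd} matrix $\widehat G$ arises in this way, from $G=(A^\dag)^T\widehat GA^\dag+I-AA^\dag$. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}
Let $A$ have full column rank and let the $Z_k$ be i.i.d. The infimum of the mean-square rates of the schemes \eqref{eq:col} is
\[
1-\min_{V\ne\{0\}}\frac{\E[\rank(Z^T\Pi_V)]}{\dim V}.
\]
It does not depend on $A$, and type \textsc{c} methods approach it.
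\end{corollary}

\noindent\textbf{Remarks.}
(i) The lower bound $1-\E[\rank(Y^TA)]/n$ of \cite{GR} can be approached if and only if $V=\R^n$ is a minimizer in \eqref{eq:theta}.

(ii) For fixed $\eta$, $\delta$ and $\theta_\delta\ge n^{-O(1)}$, Theorem~\ref{thm:upper} gives $\kappa(G)\le n^{O(1)}$. The bounds for radial isotropic position under a related robustness hypothesis in \cite{AKS} are exponential in $n$. They concern an exact normalization, whereas ours is approximate and one-sided.

(iii) If $A$ is rank deficient, let the columns of $Q$ be an orthonormal basis of its row space. Then $Q^Tx^k$ follows a linear scheme for $AQ$, and a matrix $G$ for $AQ$ lifts to $QGQ^T+I-QQ^T$. Theorems~\ref{thm:lower}--\ref{thm:main} therefore hold for the distance to the solution set, with $V$ restricted to the row space.

\subsection{Almost sure rates using symmetrization}

A mean-square bound can be dominated by rare runs, so an oblique scheme might still be faster on typical ones. We show that this does not happen for the Gaussian sketches studied in \cite{XZ}.

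Let $Y$ have i.i.d.\ standard normal entries, and let $sl<n$. The change of variables $x\mapsto(A^TA)^{1/2}x$ preserves the class of linear schemes, so we may assume $A^TA=I$. Then each $N_k$ is a uniformly distributed subspace of codimension $l$. Put $R_0=\R^n$, and for $k\ge1$ put
\[
M_k=N_{k-s+1}\cap\dots\cap N_k,\qquad R_k=N_{k-s+2}\cap\dots\cap N_k,
\]
where $R_k=\R^n$ if $s=1$. Note that $M_k\subseteq R_{k-1}\cap R_k$. Let $e^0$ be standard normal and independent of the sketches. We compare an arbitrary linear scheme with window $s$ to the orthogonal scheme
\[
\hat e^0=e^0,\qquad\hat e^k=\Pi_{M_k}\hat e^{k-1}.
\]

Call a law on a subspace \emph{unimodal} if its density there is a nonincreasing function of the radius. Given $w_k$, the vector $\hat e^k$ is unimodal on $R_k$, with a nonrandom radial profile. This is clear for $k=0$. If it holds for $k-1$, then given $\mathbf Y_k$ the projection $\hat e^k$ has a density $g(\|v\|)$ on $M_k$, with $g$ nonrandom and nonincreasing. Given $w_k$, the subspace $M_k$ is uniform of codimension $l$ in $R_k$. So the law of $\hat e^k$ given $w_k$ is rotation invariant in $R_k$, with density proportional to $g(\|v\|)\|v\|^{-l}$. This completes the induction.

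We use Anderson's inequality \cite{An} in the following form. If $v$ is unimodal on a subspace, $\mathcal K=-\mathcal K$ is closed and convex, and $c$ is any vector of the ambient space, then
\begin{equation}\label{eq:anderson}
\mathbb P(v+c\in\mathcal K)\le\mathbb P(v\in\mathcal K).
\end{equation}
Indeed, by taking mixtures it suffices to treat $v$ uniform on a centered ball $\mathcal B$ of the subspace. The sets $\mathcal B_c=\{v\in\mathcal B:v+c\in\mathcal K\}$ satisfy $\mathcal B_{-c}=-\mathcal B_c$ and $\frac12(\mathcal B_c+\mathcal B_{-c})\subseteq\mathcal B_0$. The Brunn--Minkowski inequality then gives \eqref{eq:anderson}.

We claim that for all closed convex sets $\mathcal K=-\mathcal K$,
\begin{equation}\label{eq:peak}
\mathbb P(f^k\in\mathcal K\mid w_k)\le\mathbb P(\hat e^k\in\mathcal K\mid w_k).
\end{equation}
Equality holds for $k=0$. For the induction step, condition on $\mathbf Y_k$ and apply the hypothesis to the preimage of $\mathcal K$ under $F_k$. This gives
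\[
\mathbb P(f^k\in\mathcal K\mid\mathbf Y_k)\le\mathbb P(F_k\hat e^{k-1}\in\mathcal K\mid\mathbf Y_k).
\]
Write $\hat e^{k-1}=\hat e^k+v'$ with $v'\perp M_k$. By \eqref{eq:F}, $F_k\hat e^{k-1}=\hat e^k+F_kv'$. Given $\mathbf Y_k$ and $v'$, the vector $\hat e^k$ is unimodal on $M_k$. By \eqref{eq:anderson}, removing the shift $F_kv'$ cannot decrease the probability. Averaging proves \eqref{eq:peak}.

For $k\ge2$, given the past, $M_k$ is uniform of codimension $l$ in $R_{k-1}$, and $R_{k-1}$ contains $\hat e^{k-1}$. So the ratios $\|\hat e^k\|^2/\|\hat e^{k-1}\|^2$ are i.i.d.\ with law $\mathrm{Beta}(\frac{n-sl}2,\frac l2)$. With $\psi$ the digamma function, almost surely
\[
\frac1k\log\|\hat e^k\|\to\chi:=\frac12\psi\Big(\frac{n-sl}2\Big)-\frac12\psi\Big(\frac{n-(s-1)l}2\Big).
\]
The ratios and $\|\hat e^1\|$ have finite negative moments of small order. By Chernoff's bound, the probabilities $\mathbb P(\log\|\hat e^k\|\le(\chi-\varepsilon)k)$ are summable for each $\varepsilon>0$. By \eqref{eq:peak}, the same is true for $e^k$. The Borel--Cantelli lemma and Fubini's theorem now give the next result, stated in the original variables.

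\begin{theorem}\label{thm:gauss}
Let the sketches be standard Gaussian, $sl<n$ and $G=(A^TA)^{-1}$. Let $\hat e^k$ be the error of the type \textsc{k} step with matrix $G$ applied to $\mathbf Y_k$. Let $e^k$ be the error of any linear scheme with window $s$.
\begin{itemize}
\item[(a)] If $e^0=\hat e^0$ is normal with mean $0$ and covariance $G$, independent of the sketches, then $\mathbb P(e^k\in\mathcal K)\le\mathbb P(\hat e^k\in\mathcal K)$ for all $k$ and all closed convex $\mathcal K=-\mathcal K$.
\item[(b)] For Lebesgue almost every $e^0=\hat e^0$, almost surely
\[
\liminf_{k\to\infty}\frac1k\log\|e^k\|\ge\chi=\lim_{k\to\infty}\frac1k\log\|\hat e^k\|.
\]
\end{itemize}
\end{theorem}

For Gaussian sketches, $\rank(Y^TA\Pi_V)=\min\{l,\dim V\}$ almost surely, so $\theta=l/n$. The mean of the Beta law above is $1-\theta/(1-(s-1)\theta)$. Hence the lower bound on $\varrho_s$ in Theorem~\ref{thm:main} is attained for every $s<n/l$.

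\medskip
Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:gauss}(b) does not extend to all laws. Let $n=2$ and $l=1$. Let $N$ be spanned by $u_\phi=(\cos\phi,\sin\phi)^T$, where $\phi\in\R/\pi\mathbb Z$ has a positive $C^1$ density $p$. Consider \eqref{eq:XZ} with $Z=u_{\zeta(\phi)}$, where $\zeta$ is continuous and $\zeta(\phi)\ne\phi$. Its projector maps $u_{\phi'}$ to $u_\phi\sin(\phi'-\zeta(\phi))/\sin(\phi-\zeta(\phi))$. By the ergodic theorem, for almost every $e^0$ the almost sure limit of $k^{-1}\log\|e^k\|$ is
\[
\chi(\zeta)=\int\big[g(\zeta(\phi))-\log|\sin(\phi-\zeta(\phi))|\big]p(\phi)\,d\phi,
\qquad g=p*\log|\sin|\in C^1.
\]

First, there is a best type \textsc{k} method. By Fatou's lemma, the value of $\chi$ for $Z=GA^TY$ is lower semicontinuous on the compact set $\{G\succeq0:\tr G=1\}$. It is $0$ when $G$ has rank one, since $\zeta$ is then constant almost everywhere. It is negative for $G=I/2$. So it is minimized by an \textsc{spd} matrix.

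Change variables so that this minimizer is a multiple of $I$. The density $p$ stays positive and $C^1$, and now $\zeta(\phi)=\phi+\pi/2$. The perturbation $\zeta_\varepsilon(\phi)=\phi+\pi/2-\varepsilon g'(\phi+\pi/2)$ gives
\[
\chi(\zeta_\varepsilon)=\chi(\zeta)-\varepsilon\int g'(\phi+\pi/2)^2p(\phi)\,d\phi+o(\varepsilon).
\]
This is an improvement for small $\varepsilon>0$ unless $g$ is constant. No Fourier coefficient of $\log|\sin\phi|=-\log2-\sum_{j\ge1}j^{-1}\cos2j\phi$ on $\R/\pi\mathbb Z$ vanishes. So $g$ is constant only if $p$ is constant. In that case $N$ is distributed as the null space of a Gaussian row.

\begin{theorem}
Let $n=2$, $l=1$, and let the angle of $N$ have a positive $C^1$ density. Suppose that $N$ is not distributed as the null space of a centered Gaussian row vector. Then some stationary scheme \eqref{eq:XZ} has a strictly smaller almost sure exponent than every type \textsc{k} method.
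\end{theorem}

\section{Examples}

\textbf{Single rows.} Let row $i$ be chosen with probability $p_i$, and let $A_{R:}$ consist of the rows indexed by $R$. Any subspace $V$ may be enlarged to the null space of the rows that vanish on it, without changing the numerator in \eqref{eq:theta}. Hence
\[
\theta=\min_{R:\ \rank A_{R:}<n}\ \frac{\sum_{i\notin R}p_i}{n-\rank A_{R:}}.
\]
So $\theta\le1/n$, with equality if and only if $\sum_{i\in R}p_i\le\rank(A_{R:})/n$ for all $R$. This describes all optimal sampling distributions.

If every $n$ rows are independent, then every distribution with $\max_ip_i\le1/n$ is optimal, and it is as good as a Gaussian vector. If $A$ is the incidence matrix of a connected graph with one column deleted, then $\theta$ is the strength \cite{Cu} of the graph with edge weights $p_i$.

\medskip\noindent\textbf{Blocks of rows.} Suppose again that every $n$ rows are independent, and select a uniform set of $l\le n$ rows. We may first select $n$ rows and then $l$ of these. Among the $n$ rows, some $\dim V$ are independent on $V$, and each is kept with probability $l/n$. So $\theta\ge l/n$, and $V=\R^n$ gives equality.

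\medskip\noindent\textbf{The matrix $(A^TA)^{-1}$ can be far from optimal.} This choice of $G$ minimizes the bound in \cite{XZ}, and it is optimal for Gaussian sketches by Theorem~\ref{thm:gauss}. Now let $n=2$ and $\gamma>0$, and sample uniformly from the rows $(1,0)$ and $(i\gamma,1)$, $2\le i\le m$. Any two rows are independent, so the optimal rate is $1/2$.

Take $G=I$ or $G=(A^TA)^{-1}$, and let $\gamma\to0$. The propagator $T$ tends to $\mathrm{diag}(0,1)$ for the first row and to $\mathrm{diag}(1,0)$ for the others. The rate is the spectral radius of $\E[T\otimes T]$, so it tends to $1-1/m$.

\medskip\noindent\textbf{The transient is needed.} Theorem~\ref{thm:upper} allows a delay of about $\theta_\delta^{-1}\log(1/\delta)\log n$ steps. We show that no linear scheme with window 1 can avoid such a delay in general.

Index the unknowns by the vertices of the complete $h$-ary tree of depth $h\ge2$. Then $h$ is of order $\log n/\log\log n$. Let $0<\gamma\le1/n$, and let $e_c$ denote the coordinate vector of a vertex $c$. For each vertex $c$ with parent $c'$, take the two rows $e_c\pm\gamma e_{c'}$, each with probability $p/2$. For each leaf $c$, take the row $e_c$ with probability $hp$. Normalization gives $p(n-1)+ph^{h+1}=1$. It follows that $(h+1)p\le1/4$ and $1/(2n)\le hp\le1/6$.

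Put $\delta=\gamma/(3\sqrt n)\ge\gamma^3$. For any $V$, at least $\dim V$ vertices $c$ satisfy $\|\Pi_Ve_c\|^2\ge1/(2n)$. If such a vertex is a leaf, its own row counts in $\rank_\delta$. Otherwise, the two rows joining it to any one child differ by $2\gamma e_c$. One of them, say $a$, then has $\|\Pi_Va\|/\|a\|\ge\gamma/(2\sqrt n)>\delta$. Different vertices yield different rows, so $\theta_\delta\ge hp/2$.

The off-diagonal contributions of the two signs cancel, so $\Phi^k(I)$ is diagonal. Its entry $\xi_i(k)\le1$ at depth $i$ obeys
\[
\xi_i(k+1)=\xi_i(k)\,(1-p\,\mu_i-hp\,\nu_i),
\]
where $\mu_0=0$, $\nu_h=1$, and otherwise
\[
\mu_i=\frac{\xi_i}{\xi_i+\gamma^2\xi_{i-1}}\le1,\qquad
\nu_i=\frac{\gamma^2\xi_i}{\xi_{i+1}+\gamma^2\xi_i}\le\min\Big\{1,\frac{\gamma^2}{\xi_{i+1}}\Big\}.
\]

Let $K=\lfloor\log(1/\gamma)/(6hp)\rfloor\ge1$. We show by downward induction on $i\ge1$ that $\xi_i(k)\ge\gamma$ for $k\le(h-i+1)K$. During the first $(h-i)K$ steps, the hypothesis gives $\nu_i\le\gamma\le1/h$. Each factor is then at least $1-2p\ge\exp(-4p)$. In the next $K$ steps, each factor is at least $1-(h+1)p\ge\exp(-2(h+1)p)$. The product is at least $\exp(-6hpK)\ge\gamma$, as claimed.

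At the root we therefore have $\nu_0\le\gamma$ for $hK$ steps. Since $\gamma\le h^{-2}$,
\[
\xi_0(k)\ge1-\tfrac16h\gamma\log(1/\gamma)\ge\tfrac12\qquad(k\le hK).
\]
Moreover $hK\ge h\log(1/\delta)/(72\theta_\delta)$. By the remark after Theorem~\ref{thm:lower}, every linear scheme with window 1 satisfies
\[
\sup_{\|e^0\|=1}\E\|e^k\|^2\ge\frac1{2n}\qquad\text{for all }k\le\frac{h\log(1/\delta)}{72\,\theta_\delta}.
\]
When $\log(1/\gamma)\le n$, Theorem~\ref{thm:upper} reaches this accuracy in $O(\theta_\delta^{-1}\log(1/\delta)\log n)$ steps. On these systems it is sharp up to a factor $O(\log\log n)$.

\subsection*{Conclusion}

For i.i.d.\ sketches and linear schemes that use only the current sketch, the infimum of the mean-square rates is the rank invariant $1-\theta$. Once the inner product is chosen freely, oblique projections, relaxation and momentum do not lower it, and a window of $s\ll1/\theta$ sketches changes it very little. For Gaussian sketches the orthogonal scheme is also optimal almost surely. We have not determined the best almost sure rate for a general law, or the best rate when $G$ must be cheap to apply.

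\end{document}
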